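# From Sparse Normal Means to Regression: Transfer of Posterior Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors are usually analysed in the normal means model and then used in regression. We justify this practice for Gaussian designs and determine its limits. For an arbitrary prior that meets a prior mass condition, posterior contraction in the normal means model implies contraction in regression at the same rate, up to a universal constant. For every normal scale mixture that satisfies the conditions of van der Pas, Salomond and Schmidt-Hieber, we find the order of the sample size needed for minimax contraction over all $p_n$-sparse vectors in $\mathbb R^n$. It is the optimal $p_n\log(n/p_n)$ for the horseshoe, horseshoe+, inverse-Gaussian, normal-gamma and spike-and-slab Lasso priors, but reaches $n/\log(n/p_n)$ for other members of the class. If the sample size is also of larger order than $p_n\log^2(n/p_n)$, the two posteriors agree to first order in Wasserstein distance, so that exact constants and the radii of credible balls transfer too. This second threshold cannot be lowered.

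## 1. Introduction

We consider two ways of observing a vector $\theta\in\mathbb R^n$ with at most $p_n=o(n)$ nonzero entries. In the normal means model the data are $X^n=(X_1,\dots,X_n)$, with
$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
and independent standard normal errors. In the regression model the data are $(A,Y)$, with
$$Y=A\theta+\xi. \tag{2}$$
Here $A$ is an $N\times n$ matrix of independent $\mathcal N(0,1/N)$ entries, and $\xi\sim\mathcal N(0,I_N)$ is independent of $A$. The sample size $N=N_n$ may be much smaller than $n$. The scaling gives both models the same Fisher information. The minimax rate for squared $\ell_2$ loss in (1) is $r_n=p_n\log(n/p_n)$ [7]. In (2), this rate requires $N$ to be at least of order $r_n$; see [23].

The sharpest theory for continuous shrinkage priors concerns (1). It covers contraction rates [3, 19], exact constants [9, 17], adaptation [21] and credible sets [22]. Van der Pas, Salomond and Schmidt-Hieber [20] gave three conditions on a normal scale mixture that guarantee contraction at the rate $r_n$, and proposed them as guidelines for choosing a prior. Their proof uses that the posterior is a product of one-dimensional laws.

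In regression the posterior does not factorize, and the theory has been built on different priors. Spike-and-slab priors and the spike-and-slab Lasso are treated in [5, 16]. The closest general result for continuous priors is that of Song and Liang [18]. It allows general designs and an unknown variance, and gives the rate $p_n\log n$ for signals of bounded growth. It requires prior mass at most $n^{-1-u}$, for some $u>0$, outside a tiny interval around zero. For the horseshoe this means a global scale $\tau\lesssim n^{-2-u}\sqrt{p_n\log n}$, whereas the analysis of (1) recommends $\tau\approx p_n/n$.

This leaves open whether good behaviour of a prior in (1) says anything about (2). We give three answers.

1. *Rates transfer.* Under a prior mass condition, contraction in (1) implies contraction in (2). The prior need not be a product, sparse or log-concave (Theorem 2.1).
2. *The sample size depends on the prior.* For each prior covered by [20], an explicit number $N_n^*$ gives the order of the sample size needed for minimax contraction in (2). No bound on the signal is imposed (Theorems 2.2 and 2.4).
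3. *The whole posterior transfers at the cost of one more logarithm.* For these priors the two posteriors agree to first order if in addition $N\gg p_n\log^2(n/p_n)$. Below this order they can differ (Theorems 2.3 and 2.5).

The third statement is a form of the decoupling principle, which Guo and Verdú [11] derived by the replica method. Rigorous results for $N\asymp n$ include [14], where the truth is drawn from the prior, and [1], where the prior is Gaussian. See [24] for other Gaussian comparisons of posteriors. Our truth is a fixed sparse vector, and our posteriors are not log-concave. We couple the two models through a pseudo-observation that was used for convex penalized estimators in [2, 12]. Conditional moment calculations for the regression likelihood appear in [15].

Section 2 states the results and shows that they are sharp. Examples follow in Section 3 and a discussion in Section 4. The proofs are in Appendix A.

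*Notation.* The vectors with at most $p_n\ge1$ nonzero entries form $\ell_0[p_n]$. As in [20], $b_n=\sqrt{\log(n/p_n)}$ and $s_n=r_n/n$. We write $\|\cdot\|$ for the Euclidean norm, $W_2$ for the associated quadratic Wasserstein distance and $\mathrm{KL}$ for the Kullback–Leibler divergence. Limits are taken as $n\to\infty$.

## 2. Main results

We begin with an arbitrary prior $\Pi$ on $\mathbb R^n$ and an arbitrary true vector $\theta_0$. Both may depend on $n$, but not on $A$.

**Condition G.** *For a sequence $d_n\to\infty$ with $d_n\le N$,*
$$\int\Big(1+\frac{\|\theta-\theta_0\|^2}{N}\Big)^{-N/200}d\Pi(\theta)\le e^{d_n}\int e^{-\|\theta-\theta_0\|^2/2}\,d\Pi(\theta).$$

The left side is at most one. The inequality therefore follows from the usual prior mass condition of [8],
$$\Pi\big(\|\theta-\theta_0\|^2\le d_n\big)\ge e^{-d_n/2}. \tag{3}$$
Unlike (3), it only restricts how fast the mass grows away from $\theta_0$, so it can hold uniformly over unbounded sets.

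**Theorem 2.1.** *There is a universal constant $M$ such that, under Condition G and for every sequence $R_n\ge d_n$,*
$$\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>R_n\mid X^n\big)\to0$$
*implies*
$$\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>MR_n\mid A,Y\big)\to0 .$$

No sieve or entropy bound is assumed, and it does not matter how contraction in (1) was proved. The proof separates two kinds of distant parameters. Those that are poorly aligned with the noise are excluded by prior mass alone. Those that are well aligned are penalized more by the regression likelihood than by the normal means likelihood. This extra penalty is large enough to pay for the difference between the two normalizing constants.

We now turn to the scale mixtures
$$\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\pi,\qquad\text{independently for } i=1,\dots,n. \tag{4}$$
The following three conditions are those of [20]. The density $\pi$ may depend on $n$, but the constants may not.

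**Condition 1.** *We have $\pi(u)=L_n(u)e^{-\beta u}$ for a constant $\beta\ge0$. There are constants $\Gamma,u_0\ge1$ and $K,\beta'\ge0$ such that, for $u\ge u_0$ and $1\le y\le2$,*
$$\Gamma^{-1}\le \frac{L_n(yu)}{L_n(u)}\le\Gamma,\qquad \pi(u)\gtrsim\Big(\frac{p_n}n\Big)^Ke^{-\beta'u}.$$

**Condition 2.** $\int_0^1\pi(u)\,du\gtrsim1$.

**Condition 3.**
$$\int_{s_n}^\infty\Big(u\wedge\frac{b_n^3}{\sqrt u}\Big)\pi(u)\,du+b_n\int_1^{b_n^2}\frac{\pi(u)}{\sqrt u}\,du\lesssim s_n .$$

Under these conditions, Theorem 2.1 of [20] and the posterior variance bounds in its proof give
$$\sup_{\theta_0\in\ell_0[p_n]}\mathbb E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X^n)\lesssim r_n. \tag{5}$$
In regression one further feature of $\pi$ matters. Define
$$N_n^*=r_n+\sup_{U\ge2}\ \frac n{\log U}\int_1^U\pi(u)\,du. \tag{6}$$

**Theorem 2.2.** *Let the prior (4) satisfy Conditions 1–3. There is a constant $C^*$ such that, if $N\ge C^*N_n^*$, then for every $M_n\to\infty$,*
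$$\sup_{\theta_0\in\ell_0[p_n]}\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M_n\,p_n\log(n/p_n)\mid A,Y\big)\to0 .$$

To compare the posteriors themselves, we put both models on one probability space by setting
$$X^n=\theta_0+\sqrt N\,A^\top\xi/\|\xi\|. \tag{7}$$
This vector has exactly the law $\mathcal N(\theta_0,I_n)$. Let $\widehat\theta$ be the posterior mean in model (1), and put
$$\mathcal R_n(\theta_0)=\sum_{i=1}^n\mathbb E_{\theta_0}(\widehat\theta_i-\theta_{0,i})^2,\qquad \mathcal V_n(\theta_0)=\sum_{i=1}^n\mathbb E_{\theta_0}\operatorname{Var}(\theta_i\mid X_i).$$
Both are determined by the one-dimensional problem. Let $\bar\theta$ be the posterior mean in model (2). Let $\varrho$ be the radius of the credible ball around $\bar\theta$ of a fixed level in $(0,1)$.

**Theorem 2.3.** *In the setting of Theorem 2.2, suppose also that $p_n\to\infty$ and $N/(p_n\log^2(n/p_n))\to\infty$. Then, with $X^n$ as in (7) and uniformly over $\theta_0\in\ell_0[p_n]$,*
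$$W_2^2\big(\Pi(\cdot\mid A,Y),\,\Pi(\cdot\mid X^n)\big)=o_P(r_n). \tag{8}$$
*Moreover,*
$$\|\bar\theta-\theta_0\|^2=\mathcal R_n(\theta_0)+o_P(r_n),\qquad \varrho^2=\mathcal V_n(\theta_0)+o_P(r_n). \tag{9}$$

Thus an exact constant for the risk of $\widehat\theta$ is also the constant for the loss of $\bar\theta$. The coverage of the regression credible ball tends to one if $\liminf(\mathcal V_n-\mathcal R_n)/r_n>0$, and to zero if $\limsup(\mathcal V_n-\mathcal R_n)/r_n<0$. No separation of the signals from zero is needed.

### 2.1. Necessary conditions

The supremum in (6) cannot be removed. In model (1), each coordinate with a large variance $U$ costs a factor $U^{-1/2}$ in the marginal likelihood. This is why Condition 3 tolerates substantial mass far from zero. In regression this factor can be charged only $N$ times. Once the prior expects many more than $N\log U$ variances in $[1,U]$, dense vectors take over.

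**Theorem 2.4.** *Let the prior (4) satisfy Conditions 2 and 3. If $N\vee r_n=o(N_n^*)$, then*
$$\mathbb E_{\theta_0=0}\,\Pi\big(\|\theta\|^2\le N_n^*/2\mid A,Y\big)\to0 .$$

Since $N_n^*\gg r_n$ here, the minimax rate is lost. Combining Theorems 2.2 and 2.4, a prior satisfying Conditions 1–3 attains the minimax rate from $O(r_n)$ observations if and only if
$$\int_1^U\pi(u)\,du\lesssim s_n\log U\qquad\text{uniformly in }U\ge2. \tag{10}$$

The additional logarithm in Theorem 2.3 is also needed.

**Theorem 2.5.** *Let $p_n\to\infty$. There are a constant $c>0$ and a prior satisfying Conditions 1–3 and (10) such that, for every $N\ge r_n$,*
$$\mathbb E_{\theta_0=0}\,\Pi\big(\|\theta\|^2\le c\,r_n\mid X^n\big)\to0,\qquad \mathbb E_{\theta_0=0}\,\Pi\big(\|\theta\|^2>8\sqrt{Np_n}\mid A,Y\big)\to0 .$$

If $N=o(p_n\log^2(n/p_n))$, then $\sqrt{Np_n}=o(r_n)$. The two posteriors then live on different scales, and (8) fails however the data are coupled. This happens even when $N\gg r_n$, a range in which the corresponding approximation holds for the Lasso [2].

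## 3. Examples

Condition (10) holds whenever $\int_1^\infty\pi\lesssim s_n$. For the priors in Sections 3.1 and 3.2, Conditions 1–3 are verified in Section 3 of [20], so only this bound remains. Below, $K>1$ is arbitrary and fixed.

### 3.1. The horseshoe and the horseshoe+

The horseshoe has $\pi(u)\propto\tau u^{-1/2}(u+\tau^2)^{-1}$, with $(p_n/n)^K\le\tau\le b_np_n/n$. Here $\int_1^\infty\pi\le\tau\le s_n$.

The horseshoe+ has $\pi(u)\propto\tau u^{-1/2}\log(u/\tau^2)/(u-\tau^2)$, with $(p_n/n)^K\le\tau\le p_n/(nb_n)$. Here $\int_1^\infty\pi\lesssim\tau\log(1/\tau)\lesssim s_n$.

Both regression posteriors therefore contract at the minimax rate, uniformly over $\ell_0[p_n]$, once $N$ exceeds a constant multiple of $p_n\log(n/p_n)$.

### 3.2. Priors with exponential tails

If $\beta>0$ in Condition 1, then $\int_1^\infty\pi\lesssim s_n$ follows from Conditions 1–3, by Lemma A.5(iv). The same conclusion therefore holds for the following priors, with $\beta>0$ fixed and $(p_n/n)^K\le\tau\le b_np_n/n$:

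- the inverse-Gaussian prior, $\pi(u)\propto u^{-3/2}e^{-\tau^2/u-\beta u}$;
- the normal-gamma prior, $\pi(u)\propto u^{\tau-1}e^{-\beta u}$;
- the spike-and-slab Lasso, $\pi(u)=\tau\beta e^{-\beta u}+(1-\tau)\kappa^{-1}e^{-u/\kappa}$, where $\kappa=(p_n/n)^\alpha$ and $\alpha\ge1$.

### 3.3. A vague slab

Let $\pi$ be the average of the horseshoe density with $\tau=p_n/n$ and the density $U_n/(U_n+u)^2$, where $U_n=(n/p_n)^3$. This is a continuous version of a vague slab with inclusion probability one half.

Both components satisfy the ratio bound in Condition 1 with $\beta=0$, and hence so does their sum. The horseshoe component supplies the lower bounds in Conditions 1 and 2. The second component adds $O(b_n^3U_n^{-1/2})=o(s_n)$ to the left side of Condition 3. So this prior attains the minimax rate in model (1).

However, $\int_1^{U_n}\pi\ge1/5$ for large $n$, so $N_n^*\gtrsim n/\log(n/p_n)$. By Theorem 2.4, the prior fails in regression whenever $N=o(n/\log(n/p_n))$, even for $p_n=1$.

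### 3.4. Hierarchical priors

Theorem 2.1 also transfers adaptation. Consider the spike-and-slab prior with a $\mathrm{Beta}(1,n+1)$ inclusion probability and a Student $t_3$ slab. By Theorem 2.2 of [6], its posterior in model (1) concentrates on $\{\|\theta-\theta_0\|^2\le Cr_n\}$, uniformly over $\ell_0[p_n]$, if $p_n\to\infty$.

A fixed support of size $p_n$ has prior probability at least $\frac123^{-p_n}\binom n{p_n}^{-1}$. Each coordinate in it contributes a factor $\gtrsim(1+|\theta_{0,i}|)^{-4}$ to the integral on the right of Condition G. That condition thus holds with $d_n\asymp r_n$ if $\|\theta_0\|_\infty\le(n/p_n)^K$ and $N\ge d_n$. For such signals the regression posterior contracts at the rate $r_n$ without knowledge of $p_n$.

## 4. Discussion

For Gaussian designs, the normal means model is a reliable guide to contraction rates, and the hyperparameters tuned there can be kept. The guidelines of [20] need exactly one addition, the bound (10) on the mass at large variances. Finer conclusions, such as constants and coverage, carry over when $N\gg p_n\log^2(n/p_n)$ and need not do so earlier.

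Our proofs use the rotation invariance of the design and a known noise variance. If the rows of $A$ have an invertible covariance $\Sigma/N$, Theorem 2.1 applies to $\Sigma^{1/2}\theta$ and compares the regression with one observation from $\mathcal N(\theta,\Sigma^{-1})$. We do not know whether Conditions 1–3 and (10) suffice in that model, or for non-Gaussian designs. We have also not described the posterior in the critical case $N\asymp p_n\log^2(n/p_n)$.

## Appendix A: Proofs

We first prove the theorems and then the lemmas on which they rest. We work along an arbitrary sequence of true vectors, which yields uniformity. Inequalities are claimed for large $n$. Constants $C$ may change from line to line and depend at most on the constants in Conditions 1–3.

Put $h=\theta-\theta_0$ and
$$t=\|h\|^2,\quad z=\frac{\sqrt N A^\top\xi}{\|\xi\|},\quad a=z^\top h,\quad \rho=\frac{\|\xi\|}{\sqrt N},\quad B=\Big(I-\frac{\xi\xi^\top}{\|\xi\|^2}\Big)A .$$
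Given $\xi$, the vector $z$ is $\mathcal N(0,I_n)$ and independent of $B$, and $\|Bh\|^2\sim(t/N)\chi^2_{N-1}$. Also $\zeta:=1+\sqrt N|\rho-1|=O_P(1)$.

With $X^n=\theta_0+z$, the log-likelihood ratio of $\theta$ to $\theta_0$ in model (1) is $a-t/2$. In model (2) it is
$$\ell=\xi^\top Ah-\tfrac12\|Ah\|^2=\rho a-\frac{a^2}{2N}-\tfrac12\|Bh\|^2 .$$
The difference of the two is
$$D=\ell-(a-t/2)=(\rho-1)a-\frac{a^2}{2N}-\tfrac12\big(\|Bh\|^2-t\big), \tag{11}$$
and the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\,\big|\|Bh\|^2-t\big|\ \big|\ \xi,z\big]\le t\sqrt{2/N}. \tag{12}$$

Write $dP=e^\ell d\Pi/Z$ for the regression posterior and $dQ=e^{a-t/2}d\Pi/Z_0$ for the normal means posterior. Let $\mathcal F=\{a\ge3t/4\}$ be the set of parameters aligned with the noise, and put
$$\Lambda_v=\int e^{-t/(2v)}d\Pi,\qquad\Lambda=\Lambda_1 .$$
The comparison of $P$ and $Q$ uses two hypotheses, in which $N\ge d_n\to\infty$ and $M\ge18$ is a constant:
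$$\Lambda_{100}\le e^{d_n}\Lambda, \tag{H1}$$
$$\int_{\{t>Md_n\}\setminus\mathcal F}t\,e^\ell\,d\Pi=O_P(e^{-d_n}\Lambda). \tag{H2}$$

For the prior (4), with one-dimensional marginal $\Pi_1$, we have $\Lambda_v=\prod_if_v(\theta_{0,i})$, where
$$f_v(x)=\int e^{-(y-x)^2/(2v)}d\Pi_1(y)=\int_0^\infty\sqrt{\frac v{v+u}}\;e^{-x^2/(2v+2u)}\,\pi(u)\,du .$$
Condition 3 gives $\int_0^1u\pi\lesssim s_n$ and $\int_1^\infty u^{-1/2}\pi\lesssim s_n$. With $q=\int_0^1\pi\gtrsim1$, it follows that
$$q-Cs_n\le f_1(0)\le f_v(0)\le q+C\sqrt v\,s_n,\qquad v\ge1. \tag{13}$$

**Proof of Theorem 2.1.** By Lemma A.4, (H1) and (H2) hold with a universal $M$. Lemma A.3(i) with $j=0$ gives $P(t>MR_n)\to0$ in probability, and hence in mean. ∎

**Proof of Theorem 2.2.** By Lemma A.6, (H1) and (H2) hold with $d_n\asymp r_n$. Take $R_n=M_nr_n/M$. Then $Q(t>R_n)\to0$ in probability, by (5) and Markov's inequality. Apply Lemma A.3(i) with $j=0$. ∎

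**Proof of Theorem 2.3.** Choose $\omega_n\to\infty$ so slowly that $\omega_n^3(1/p_n+p_nb_n^4/N)\to0$. As in the previous proof, Lemma A.3 applies, now with $R_n=\omega_nr_n$. Let $P_H$ be $P$ conditioned on $H=\{t\le MR_n\}$.

We first compare $P$ with $P_H$. A maximal coupling gives
$$W_2^2(P,P_H)\le2\int t\,d|P-P_H|\le4\int_{H^c}t\,dP .$$
Since $Q$ is a product measure, (5) and Lemma A.7 give
$$\int t^2dQ\le\Big(\int t\,dQ\Big)^2+\sum_i\int h_i^4\,dQ=O_P(r_n^2).$$
Hence $\int_{H^c}t\,dQ=O_P(r_n/\omega_n)$, and Lemma A.3(i) with $j=1$ shows that $W_2^2(P,P_H)=o_P(r_n)$.

Next apply Lemma A.8 with $\eta=1/(\omega_nb_n^2)$. Together with Lemmas A.3(ii) and A.7, it yields
$$W_2^2(P_H,Q)=O_P\Big(\omega_nb_n^2\Big(1+\frac{\omega_n^2r_n^2}N\Big)+\frac{r_n}{\omega_n}\Big)=o_P(r_n).$$
This proves (8).

Since $\|\bar\theta-\widehat\theta\|\le W_2(P,Q)$, the first part of (9) follows from Lemma A.7. Under an optimal coupling $(\theta,\theta')$ of $P$ and $Q$, the difference $\|\theta-\bar\theta\|-\|\theta'-\widehat\theta\|$ has second moment $o_P(r_n)$. By Lemma A.7 and $\mathcal V_n\lesssim r_n$, we get $P(|\|\theta-\bar\theta\|^2-\mathcal V_n|>\epsilon r_n)\to0$ in probability for every $\epsilon>0$. This gives the statement on $\varrho$. ∎

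**Proof of Theorem 2.4.** Since $r_n=o(N_n^*)$, there is $U=U_n\ge2$ such that $k:=n\int_1^U\pi\ge\frac34N_n^*\log U$. Then $k\ge N_n^*/2$, $r_n=o(k)$ and $N\log U=o(k)$.

For the numerator of the posterior, $\mathbb Ee^\ell=1$ and (13) give
$$\mathbb E\int_{t\le k}e^\ell\,d\Pi=\Pi(t\le k)\le e^{k/2}\Lambda\le e^{k/2}(q+Cs_n)^n .$$

For the denominator, let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $V=I+A\Sigma A^\top$. By the inequality of the arithmetic and geometric means,
$$\int e^\ell\,d\mathcal N(0,\Sigma)=\frac{e^{\xi^\top(I-V^{-1})\xi/2}}{\sqrt{\det V}}\ge\Big(1+\frac{\operatorname{tr}(A\Sigma A^\top)}N\Big)^{-N/2}.$$
The event that all $\sigma_i^2\le U$ has prior probability $(q+k/n)^n$. Conditionally on it, each $\sigma_i^2$ has mean at most $CUk/n$. Moreover, $\operatorname{tr}(A^\top A)\le2n$ with probability tending to one. In that case Jensen's inequality gives
$$Z\ge(q+k/n)^n(1+CUk/N)^{-N/2}=(q+k/n)^ne^{-o(k)} .$$

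Since $q+k/n\le1$, we have $n\log\{(q+k/n)/(q+Cs_n)\}\ge k-Cr_n$. Therefore $P(t\le k)=O_P(e^{-k/2+o(k)})$, which tends to zero. ∎

**Proof of Theorem 2.5.** Take
$$\pi(u)=\Big(1-\frac{p_n}n\Big)\,n\,\mathbf 1\{u\le1/n\}+\frac{p_n}n\,\frac{b_n}{2(u+b_n^2)^{3/2}} .$$
Condition 1 holds with $\beta=0$, $u_0=1$, $K=2$ and $\beta'=1$, and Condition 2 is clear. For $u\ge s_n$ we have $\pi(u)\le(p_n/n)b_nu^{-3/2}$. Integrating this bound gives Condition 3 and (10).

*Normal means.* Let $b_n/2\le x\le b_n$. Then $f_1(x)\le e^{-x^2/(2+2/n)}+p_n/n\lesssim e^{-x^2/2}$. Given $\sigma_i^2=u$ and $X_i=x$, the mean of $\theta_i$ is $ux/(1+u)$. Keeping only $u\in[b_n^2,2b_n^2]$, we obtain
$$\mathbb E[\theta_i^2\mid X_i=x]\ge\frac1{f_1(x)}\int_{b_n^2}^{2b_n^2}\frac{u^2x^2}{(1+u)^{5/2}}\,e^{-x^2/(2+2u)}\pi(u)\,du\gtrsim\frac{p_n}n\,b_n\,e^{x^2/2}.$$
Integration against the standard normal density over $[b_n/2,b_n]$ gives $\mathbb E\int t\,dQ\gtrsim r_n$. The first claim now follows from Lemma A.7.

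*Regression.* We have $\Lambda\ge(1-p_n/n)^n(1+1/n)^{-n/2}\ge e^{-3p_n}$. So (H1) holds with $d_n=3p_n$, and Lemma A.2 gives $Z\ge e^{-4p_n}$ with probability tending to one.

Put $y=t/(N+t)$. Lemma A.1(i) and $\log(1-y)\le-y-y^2/2$ give
$$\log\mathbb E[e^\ell\mid\xi]\le-\frac{Ny^2}4+\frac{N(\rho^2-1)y}2\le-\frac{Ny^2}8+\frac{N(\rho^2-1)^2}2 .$$
The last term is $O_P(1)$. If $t>8\sqrt{Np_n}$, then $y\ge7\sqrt{p_n/N}$, because $p_n=o(N)$. Hence $Ny^2/8\ge6p_n$, and $P(t>8\sqrt{Np_n})=O_P(e^{-2p_n})$. ∎

The first four lemmas concern arbitrary priors.

**Lemma A.1.** *Fix $h$ and put $x=t/N$.*

*(i) $\mathbb E[e^\ell\mid\xi]=(1+x)^{-N/2}\exp\{\rho^2t/(2+2x)\}$.*

*(ii) If $N\ge1000$ and $|\rho-1|\le1/1000$, then $\mathbb E[e^\ell\mathbf 1\{a<3t/4\}\mid\xi]\le(1+x)^{-N/100}$.*

*(iii) If $a\ge3t/4$, then $\mathbb E[e^D\mid\xi,z]\le\exp\{9\zeta^2-t^2/(64N)\}$.*

*(iv) $\mathbb E[e^{2D}\mid\xi,z]\le\exp\{\zeta^2+(t+t^2)/N\}$.*

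*Proof.* Given $\xi$, we have $a\sim\mathcal N(0,t)$. For $y\ge0$ we have $\mathbb E[e^{-y\|Bh\|^2/2}\mid\xi,z]=(1+yx)^{-(N-1)/2}$. Statement (i) is then a Gaussian integral.

(ii) First let $x\le1/16$. If $a<3t/4$, then $\rho a\le\frac34(\rho-\frac34)t+\frac34a$. Using $\log(1+x)\ge x-x^2/2$, the logarithm of the expectation is at most
$$\Big(\frac{3\rho}4-\frac9{32}\Big)t-\frac{N-1}2\log(1+x)\le0.470\,t-0.483\,t\le-\frac N{100}\log(1+x).$$
Now let $x>1/16$. The function $x/\{(1+x)\log(1+x)\}$ is decreasing and is below $0.971$ at $1/16$. Hence $\rho^2x/(1+x)\le0.98\log(1+x)$, and the claim follows from (i).

(iii) By (11) and $t\le4a/3$,
$$\log\mathbb E[e^D\mid\xi,z]\le(\rho-1)a-\frac{a^2}{2N}+\frac{t^2}{4N}+\frac t{2N}\le\frac{\zeta a}{\sqrt N}-\frac{a^2}{18N}\le9\zeta^2-\frac{a^2}{36N}.$$
Finally, $a^2/36\ge t^2/64$.

(iv) Use $2(\rho-1)a-a^2/N\le\zeta^2$ and $t-\frac{N-1}2\log(1+2x)\le(t+t^2)/N$. ∎

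**Lemma A.2.** *Under (H1), $Z\wedge Z_0\ge e^{-d_n/4}\Lambda$ with probability tending to one.*

*Proof.* Let $d\nu=e^{-t/2}d\Pi/\Lambda$. By (H1), $\int e^{(1/2-1/200)t}d\nu\le e^{d_n}$, so $\int t\,d\nu\le3d_n$. Consequently $\int a^2d\nu=O_P(d_n)$ and $\int a\,d\nu=O_P(\sqrt{d_n})$. By (11), (12) and $N\ge d_n$, also $\int D\,d\nu=O_P(\sqrt{d_n})$. Now apply Jensen's inequality to $Z_0=\Lambda\int e^ad\nu$ and $Z=\Lambda\int e^{a+D}d\nu$. ∎

**Lemma A.3.** *Assume (H1) and (H2). Let $R_n\ge d_n$ be such that $Q(t>R_n)\to0$ in probability. Let $P_H$ be $P$ conditioned on $H=\{t\le MR_n\}$. Then*

*(i) $\int_{H^c}t^j\,dP\le O_P(1)\int_{H^c}t^j\,dQ+o_P(1)$ for $j=0,1$;*

*(ii) $\mathrm{KL}(P_H,Q)=O_P(1+R_n^2/N)$.*

*Proof.* Write $R=R_n$ and $J=\{t\le R,\ |a|\le3R\}$. For $t\le R$,
$$\mathbb E\big[e^{a-t/2}\mathbf 1\{|a|>3R\}\big]=\mathbb P\big(|\mathcal N(t,t)|>3R\big)\le e^{-2R}.$$
By (H1), $\Pi(t\le R)\le e^{R/200+d_n}\Lambda$. With Lemma A.2, this gives $Q(t\le R,|a|>3R)=O_P(e^{-R/2})$. Thus $Q(J)\to1$ in probability.

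Let $Q_J$ be $Q$ conditioned on $J$. It depends on $z$ only. By (11) and (12),
$$\int|D|\,dQ_J\le\frac{9R^2}{2N}+O_P(1)\frac R{\sqrt N}\le\frac{5R^2}N+O_P(1).$$
Jensen's inequality now yields
$$\frac Z{Z_0}\ge\int_Je^D\,dQ\ge\exp\Big\{-\frac{5R^2}N-O_P(1)\Big\}. \tag{14}$$

(i) The integral over $H^c\setminus\mathcal F$ is $o_P(1)$, by (H2) and Lemma A.2. For the remainder, use Lemma A.1(iii), Markov's inequality given $(\xi,z)$, and (14):
$$\int_{H^c\cap\mathcal F}t^jdP=\frac{Z_0}Z\int_{H^c\cap\mathcal F}t^je^DdQ\le O_P(1)\exp\Big\{\Big(5-\frac{M^2}{64}\Big)\frac{R^2}N\Big\}\int_{H^c}t^jdQ .$$
The exponential is at most one, since $M\ge18$.

(ii) By Jensen's inequality,
$$\mathrm{KL}(P_H,Q)\le\log\int\Big(\frac{dP_H}{dQ}\Big)^2dQ=\log\int_He^{2D}dQ-2\log\int_He^DdQ .$$
Bound the first term by Lemma A.1(iv) and Markov's inequality. Bound the second by (14), as $J\subset H$. ∎

**Lemma A.4.** *Condition G implies (H1) and (H2), with a universal $M$.*

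*Proof.* (H1) follows from $e^{-t/200}\le(1+t/N)^{-N/200}$. By Lemma A.1(ii) and Condition G, on an event of probability tending to one, the integral in (H2) has conditional mean given $\xi$ at most
$$e^{d_n}\Lambda\sup_{t>Md_n}t\,(1+t/N)^{-N/200}.$$
Since $N\ge d_n$, we have $(1+t/N)^N\ge(1+t/d_n)^{d_n}$. The supremum is therefore at most $d_n(1+M)^{1-d_n/200}$. This is $o(e^{-2d_n})$ if $\log(1+M)>400$. ∎

The next three lemmas concern the prior (4) under Conditions 1–3, with $\theta_0\in\ell_0[p_n]$. Fix a set $S$ of $p_n$ indices that contains the support of $\theta_0$, and let $h_S$ be the restriction of $h$ to $S$. Put
$$\delta_n=(p_n/n)^K,\qquad T(h)=\sum_{i\notin S}\big(h_i^2\wedge|h_i|\big).$$
We repeatedly use that $(C/\delta_n)^{p_n}$ and $(1+Cs_n)^n$ are both $e^{O(r_n)}$.

**Lemma A.5.**

*(i) There is a constant $\lambda$ with $f_1(x')\lesssim\delta_n^{-1}e^{\lambda|x-x'|}f_1(x)$ for all $x,x'$.*

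*(ii) For each $v\ge1$ there is $C_v\ge1$ with $\Lambda_v\le e^{C_vr_n}\Lambda$.*

*(iii) If $\beta=0$, then $\Lambda_v\le(2v)^{CN_n^*}\Lambda$ simultaneously for all $v\ge1$.*

*(iv) If $\beta>0$, then $\int_1^\infty\pi\lesssim s_n$, and there are constants $c_1,\lambda_1>0$ with*
$$\int\exp\{c_1T(h)-\lambda_1\|h_S\|_1\}\,d\Pi\le e^{Cr_n}\Lambda .$$

*Proof.* Put $\gamma=\log_2\Gamma$. Iterating Condition 1 gives
$$(2u'/u)^{-\gamma}\le L_n(u')/L_n(u)\le(2u'/u)^\gamma,\qquad u_0\le u\le u'. \tag{15}$$
Moreover, $\pi\gtrsim\delta_n$ on $[u_0,2u_0]$.

(i) Since $f_1$ is even and decreases on $[0,\infty)$, we may assume $x=x'+y$ with $x',y\ge0$. Let $I$ be the part of the integral $f_1(x')$ over $u\ge u_0$. The other part is at most $e^{-x'^2/(2+2u_0)}$. The range $[u_0,2u_0]$ shows that $I\gtrsim\delta_ne^{-x'^2/(2+2u_0)}$. Hence $f_1(x')\lesssim I/\delta_n$.

For $u\ge u_0$, (15) and the Cauchy–Schwarz inequality give
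$$\pi(u+y)\ge(2+2y)^{-\gamma}e^{-\beta y}\pi(u),\qquad\frac{x^2}{1+u+y}\le\frac{x'^2}{1+u}+y .$$
Also $1+u+y\le(1+u)(1+y)$. Shifting the variable in $f_1(x)$ by $y$ therefore gives $f_1(x)\gtrsim e^{-(\beta+\gamma+1)y}I$.

(ii) For a standard normal $g$ we have $f_v(x)=\sqrt v\,\mathbb Ef_1(x+\sqrt{v-1}\,g)$. By (i), this is at most a constant depending on $v$ times $\delta_n^{-1}f_1(x)$. Use this bound for $i\in S$ and (13) for $i\notin S$.

(iii) Splitting the integral at the points $4^jv$ and using (6),
$$f_v(0)\le q+\sum_{j\ge0}2^{-j}\int_1^{4^{j+1}v}\pi\le q+C\,\frac{N_n^*}n\log(2v).$$
With (13), this handles $i\notin S$. For $i\in S$ it suffices to show that $f_v(x)\lesssim\delta_n^{-1}v^Cf_1(x)$ for all $x$.

Put $y=|x|\vee u_0$. Integrating over $[y^2,2y^2]$ and using (15) gives $f_1(x)\gtrsim\delta_ny^{-2\gamma}$. As $f_v\le1$, this settles the case $|x|\le u_0v$.

Let $|x|>u_0v$. The part of $f_v(x)$ over $u\le|x|$ is at most $e^{-|x|/4}\lesssim\delta_n^{-1}f_1(x)$. For $u>|x|$ we have $(1+2u)/2\le v+u\le1+2u$ and $\pi(u)\le\Gamma\pi(2u)$. Substituting $u'=2u$ bounds this part by $\Gamma\sqrt v\,f_1(x)$.

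(iv) Condition 3 gives $\int_1^{2u_0}\pi\lesssim s_n$. By (15), it follows that $L_n(u_0)\lesssim s_n$ and $\pi(u)\lesssim s_nu^\gamma e^{-\beta u}$ for $u\ge u_0$. Hence $\int_1^\infty e^{\beta u/2}\pi(u)\,du\lesssim s_n$, which includes the first claim.

Take $c_1=\frac14\wedge\sqrt\beta$. If $y\sim\mathcal N(0,u)$, then $\mathbb Ee^{c_1(y^2\wedge|y|)}$ is at most $1+u$ for $u\le1$, and at most $2e^{\beta u/2}$ for $u>1$. So each $i\notin S$ contributes a factor of at most $q+Cs_n\le(1+Cs_n)f_1(0)$.

For $i\in S$, take $\lambda_1=\lambda+1$. We have
$$e^{-\lambda_1|y-x|}\lesssim\int e^{-\lambda_1|x'-x|}e^{-(y-x')^2/2}dx',$$
as is seen by restricting to $|x'-y|\le1$. Integrating in $y$ and applying (i) gives $\int e^{-\lambda_1|y-x|}d\Pi_1(y)\lesssim\delta_n^{-1}f_1(x)$. ∎

**Lemma A.6.** *If $N\ge C^*N_n^*$ for a sufficiently large constant $C^*$, then (H1) and (H2) hold for some $d_n\asymp r_n$ and some constant $M$.*

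*Proof. Case $\beta=0$.* We verify Condition G. The range $t\le N$ contributes at most $\Lambda_{200}$ to its left side.

On the shell $2^jN<t\le2^{j+1}N$, $j\ge0$, the integrand is at most $2^{-(j+1)N/400}$. By Lemma A.5(iii) with $v=2^{j+10}$, the shell has prior mass at most
$$e^{N/1024}\Lambda_v\le e^{N/1024}\,2^{(j+11)CN_n^*}\Lambda .$$
It therefore contributes at most $\Lambda\exp\{-(j+1)(N/1400-11CN_n^*)\}$. For large $C^*$ these terms sum to at most $\Lambda$. So Condition G holds with $d_n=C_{200}r_n+1$, and Lemma A.4 applies.

*Case $\beta>0$.* Here Condition G can fail for large signals, so we argue directly. Let $v=40100$, $d_n=C_vr_n$ and $M=6v$. Then (H1) holds by Lemma A.5(ii). We split the integral in (H2) into three ranges, with $c_2=\lambda_1/c_1$.

*(a) $Md_n<t\le400N$.* Here $(1+t/N)^{-N/100}\le e^{-t/v}$. By Lemma A.1(ii), the contribution is
$$O_P\Big(\Lambda_v\sup_{t>Md_n}te^{-t/(2v)}\Big)=O_P(e^{-d_n}\Lambda).$$

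*(b) $t>400N$ and $T(h)\ge c_2\|h_S\|_1$.* By Lemma A.5(iv), this set has prior mass at most $e^{Cr_n}\Lambda$. By Lemma A.1(ii), it contributes $O_P(N2^{-N/100}e^{Cr_n}\Lambda)$.

*(c) $t>400N$ and $T(h)<c_2\|h_S\|_1$.* Write $h=h'+h''$, where $h''$ consists of the coordinates outside $S$ with $|h_i|\le1$. Since $p_n=o(N)$, uniformly in this range,
$$\|h''\|^2\le c_2\sqrt{p_nt}=o(t),\qquad\|h'\|\ge\tfrac45\sqrt t,\qquad\|h'\|_1\le(1+c_2)\sqrt{p_n}\,\|h'\| .$$

The unit vectors of $\ell_1$ norm at most $(1+c_2)\sqrt{p_n}$ form a set of Gaussian width $w\lesssim\sqrt{r_n}$; see, for example, [2, Lemma 3.1]. By Gordon's theorem [10], the infimum of $\sqrt N\|Ay\|$ over $y$ in this set is at least $\sqrt{N-1}-w-x$ with probability at least $1-e^{-x^2/2}$. So for large $C^*$ there is an event $\Omega$, of probability tending to one, on which $\|\xi\|^2\le2N$ and $\|Ah'\|\ge\|h'\|/2$ for all $h$ in this range.

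On $\Omega$ we always have $\ell\le\|\xi\|^2/2\le N$. If moreover $\|Ah''\|\le\sqrt t/5$, then $\|Ah\|\ge\sqrt t/5$, and
$$\ell\le\|\xi\|^2-\|Ah\|^2/4\le2N-t/100\le-t/200 .$$
For fixed $h$, Markov's inequality and $\mathbb Ee^{\chi_N^2/4}=2^{N/2}$ give
$$\mathbb P\big(\|Ah''\|>\sqrt t/5\big)\le2^{N/2}\exp\big\{-N\sqrt{t/p_n}/(100c_2)\big\}.$$
Consequently
$$\mathbb E[te^\ell\mathbf 1_\Omega]\le te^{-t/200}+t\exp\big\{2N-N\sqrt{t/p_n}/(100c_2)\big\}\le e^{-N-\lambda_1\sqrt{p_nt}} .$$
The last step holds uniformly in $t>400N$. For the first term, $t/200\ge N+t/400$, while $\sqrt{p_nt}$ and $\log t$ are $o(t)$. For the second, each of $N$, $\sqrt{p_nt}$ and $\log t$ is $o(N\sqrt{t/p_n})$.

Since $\|h_S\|_1\le\sqrt{p_nt}$, Lemma A.5(iv) shows that range (c) contributes $O_P(e^{-N+Cr_n}\Lambda)$. For large $C^*$, the contributions of (b) and (c) are both $O_P(e^{-d_n}\Lambda)$. ∎

**Lemma A.7.** *We have*
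$$\mathbb E\sum_i\int h_i^4e^{h_i^2/b_n^2}dQ\lesssim b_n^2r_n .$$
*If $p_n\to\infty$ and $\theta'$ is drawn from $Q$, then under the joint law of $(X^n,\theta')$ each of $\|\widehat\theta-\theta_0\|^2$, $\|\theta'-\widehat\theta\|^2$ and $\|\theta'-\theta_0\|^2$ equals its expectation up to $o_P(r_n)$.*

*Proof.* By Lemma A.5(i), for all real $y$,
$$\int e^{y(\theta_i-X_i)}dQ=e^{y^2/2}\,\frac{f_1(X_i+y)}{f_1(X_i)}\lesssim\delta_n^{-1}e^{y^2/2+\lambda|y|}.$$
Thus $\mathbb E\int e^{yh_i}dQ\lesssim\delta_n^{-1}e^{y^2+\lambda|y|}$. Averaging over $y\sim\mathcal N(0,1/3)$ gives $\mathbb E\int e^{h_i^2/6}dQ\lesssim\delta_n^{-1}$.

Distinguishing whether $h_i^2$ exceeds $12(K+1)b_n^2$, we find
$$h_i^4e^{h_i^2/b_n^2}\lesssim b_n^2h_i^2+(p_n/n)^{K+1}e^{h_i^2/6}.$$
Summing over $i$ and using (5) proves the first claim.

Each of the three squared norms is a sum of independent terms. By Jensen's inequality, its variance is at most $16\,\mathbb E\sum_i\int h_i^4dQ\lesssim r_n^2/p_n$. Chebyshev's inequality completes the proof. ∎

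The last lemma combines Marton's coupling [13] with a weighted Pinsker inequality of the kind studied in [4].

**Lemma A.8.** *For a product probability measure $Q=\bigotimes_iQ_i$, a probability measure $P'$ with bounded support, and $\eta>0$,*
$$W_2^2(P',Q)\le\frac2\eta\,\mathrm{KL}(P',Q)+\eta\sum_i\int h_i^4e^{\eta h_i^2}dQ_i .$$

*Proof.* Assume that the right side is finite. Let $P_i'$ be the conditional law of $\theta_i$ given $\theta_1,\dots,\theta_{i-1}$ under $P'$. Draw the pairs $(\theta_i,\theta_i')$ successively from maximal couplings of $P_i'$ and $Q_i$. Then $\theta\sim P'$ and $\theta'\sim Q$. Given the past, $(\theta_i-\theta_i')^2$ has mean at most $2\int h_i^2\,d|P_i'-Q_i|$.

Put $g=\eta h_i^2\operatorname{sign}(dP_i'/dQ_i-1)$. The entropy inequality $\int g\,dP_i'\le\mathrm{KL}(P_i',Q_i)+\log\int e^gdQ_i$ gives
$$\eta\int h_i^2\,d|P_i'-Q_i|\le\mathrm{KL}(P_i',Q_i)+\int(e^g-1-g)\,dQ_i .$$
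Now use $e^g-1-g\le g^2e^{|g|}/2$, take expectations, sum over $i$ and apply the chain rule for $\mathrm{KL}$. ∎
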